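# Sharp Lieb Uncertainty Principles for Signals on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lieb's uncertainty principle bounds the concentration of the short-time Fourier transform with the sharp constant $2/p$, where interpolation gives only the constant $1$. Perraudin, Ricaud, Shuman, and Vandergheynst carried the interpolation bound over to signals on graphs. We ask how much of Lieb's gain survives on a graph, and show that the answer is exactly its square root. For the graph Gabor transform with a Gaussian window, the best constant valid on all weighted graphs is $\sqrt{2/p}$ for every $1\le p<\infty$, and Wehrl's entropy constant $1$ becomes $1/2$. The norm bound is a case of a sharp inequality for log-concave windows, whose extremal signals we characterize. The gain persists for finite filter banks, with an explicit loss that does not depend on the graph. Finally, in contrast with the real line, it does not extend to all convex measures of concentration: the corresponding Faber–Krahn inequality fails on a graph with one edge.

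## 1 Introduction

A standard way to analyze a graph signal is to pass it through a bank of spectral filters and read the outputs at each vertex [2, 3, 4]. Uncertainty principles limit how sparse the resulting vertex-frequency coefficients can be.

The model result on the real line is due to Lieb [5]. If $f$ and $g$ have unit energy, the short-time Fourier transform satisfies
$$\iint |V_gf|^p\le \frac2p\qquad(p\ge2),\tag{1}$$
and the inequality is reversed for $1\le p\le2$. Perraudin et al. [1, Theorems 4 and 5] proved a counterpart for frames on graphs. For a tight frame with frame bound $1$ and largest atom norm $m$, it reads
$$\|\mathcal Af\|_p^p\le m^{p-2}\|f\|_2^p\qquad(p\ge2),\tag{2}$$
again reversed for $1\le p\le 2$. Their proof is by interpolation. On the line, the same argument gives (1) with $1$ in place of $2/p$, so the gain that distinguishes Lieb's theorem is absent from (2).

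**Motivating Example.** *Take the modified path graph of [1], whose first vertex is attached by an edge of small weight, and use all translates of a Gaussian as filters. As the weight tends to zero, the Kronecker delta $\delta_1$ becomes perfectly concentrated in both the vertex and spectral domains. Even so, it does not saturate (2). Its coefficients trace out a Gaussian in frequency, and the ratio of the two sides of (2) tends to $\sqrt{2/p}$. Can another graph and signal come closer?*

We prove that none can. Three families of earlier results bear on this question.

- The first compares the spreads or supports of a graph signal in the vertex and spectral domains separately [7, 8, 9, 10]. These results do not bound the norms of a joint representation. For those norms, (2) is, to our knowledge, the best bound available on general graphs.

- The second consists of sharp bounds on homogeneous domains. It includes Lieb's proof of Wehrl's entropy conjecture [6], the study of its extremizers [11, 16], its extension to all convex functions [12], the Faber–Krahn inequality of Nicola and Tilli [13], and hyperbolic analogues [14]. On finite abelian groups, with unrestricted windows, there is no gain over interpolation [15, Section 7]. These works rely on group structure or on a holomorphic model of phase space, which a general graph does not provide.

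- The third consists of entropic inequalities for two arbitrary bases [17, 18] or for successive measurements [19]. The inequalities for two bases apply to graphs, and we use an estimate of this type one frequency at a time.

Like Lieb's proof, ours has a Hausdorff–Young step and a convolution step. On a graph the first step gives no gain, but it has a free parameter: at each frequency, we may test the filtered signal against any translate of the window. We select that translate by monotone transport, after which the second step is sharp. The transport technique comes from proofs of the Prékopa–Leindler and sharp Young inequalities [20], and its combination with uniform convexity is in the spirit of [21]. For Gaussian windows and $p>2$, the resulting scalar estimate can also be deduced from Gentil's bounds for Hamilton–Jacobi equations [22].

Section 3 presents the inequalities and their sharpness. Section 4 shows that two natural extensions are false. The proofs of the main theorems are in the Appendix.

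## 2 Notation and the graph Gabor transform

### 2.1 Notation

Let $\mathcal G$ be an undirected weighted graph with $N$ vertices and Laplacian $\mathcal L$. We write $E_\lambda$ for the orthogonal projection onto the eigenspace of $\lambda$. Given a window $\hat g:\mathbb R\to[0,\infty)$, define the atoms and the *graph Gabor transform* by
$$g_{i,\omega}=\hat g(\omega-\mathcal L)\delta_i,\qquad \mathcal Af(i,\omega)=\langle f,g_{i,\omega}\rangle=\big(\hat g(\omega-\mathcal L)f\big)(i),\qquad\omega\in\mathbb R .$$
Up to a factor $\sqrt N$, these are the graph Gabor atoms of [1], with all translates of the window retained. Finite filter banks are treated in Section 3.3.

Norms of $\mathcal Af$ involve a sum over $i$ and an integral over $\omega$. The frame is tight, with $\|\mathcal Af\|_2=\|\hat g\|_2\|f\|_2$, and the proof of (2) applies to it unchanged.

Our proofs use only that $\mathcal L$ is Hermitian. They therefore also cover normalized Laplacians, adjacency matrices, and warped designs as in [3], where $\mathcal L$ is replaced by a function of itself.

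### 2.2 Windows and local coherences

**Definition 1 (Admissible window).** A nonzero continuous window $\hat g\ge0$ is *admissible* with parameters $a\in[0,\infty)$ and $d\in(0,\infty]$, where $(a,d)\ne(0,\infty)$, if $e^{ax^2}\hat g(x)$ is log-concave and the open interval $J=\{\hat g>0\}$ has length at most $d$. Its *probe* is
$$\hat h(x)=e^{-ax^2}\,\mathbf 1_{\{|x|<d\}} .$$

Gaussians and continuous, compactly supported log-concave windows are admissible. The latter include the window of [1], which after centering is $\sin(\frac\pi2\cos^2\pi x)$ on $[-\frac12,\frac12]$. Indeed, $\ln\sin(\frac\pi2e^t)$ is concave and nondecreasing for $t\le0$, and $2\ln\cos\pi x$ is concave.

**Definition 2 (Local coherence).** The *local coherence* at vertex $i$ is
$$\beta_i=\sup_{c\in\mathbb R}\|\hat h(c-\mathcal L)\delta_i\|_2 .$$

This is a finite-resolution version of the quantity $\nu_i=\max_\ell|u_\ell(i)|$ of [1], where $\{u_\ell\}$ is the graph Fourier basis. We always have $N^{-1/2}\le\nu_i\le\beta_i\le1$. If the spectrum is simple, then $\beta_i\to\nu_i$ as the probe narrows.

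## 3 Sharp uncertainty principles for the graph Gabor coefficients

### 3.1 Log-concave windows

**Theorem 1.** *Let $\hat g$ be admissible. For every graph, every $f\in\mathbb C^N$, and $2<p<\infty$,*
$$\sum_{i=1}^N\beta_i^{2-p}\int_{\mathbb R}|\mathcal Af(i,\omega)|^p\,d\omega\ \le\ \|\hat g\|_p^p\,\|f\|_2^p .\tag{3}$$
*For $1\le p<2$ the inequality is reversed. In either case, a unit-norm signal gives equality if and only if it is an eigenvector of $\mathcal L$ with $|f(i)|\in\{0,\beta_i\}$ for all $i$.*

The proof is in Sections 6.1–6.3. When all $\beta_i$ equal $n^{-1/2}$, the theorem says that no signal has more concentrated coefficients than an eigenvector spread evenly over $n$ vertices would have. Such eigenvectors play the role of the picket fence signals of discrete Gabor analysis.

### 3.2 Gaussian windows

From now on, the *Gaussian window* means
$$\hat g(x)=(2\pi\sigma^2)^{-1/4}e^{-x^2/(4\sigma^2)},\qquad \sigma>0,$$
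for which the frame bound is $1$. This window is a multiple of its own probe, so the local coherences are proportional to atom norms:
$$m_i:=\max_\omega\|g_{i,\omega}\|_2=\hat g(0)\beta_i .$$
Since $\|\hat g\|_p^p=\hat g(0)^{p-2}\sqrt{2/p}$, Theorem 1 answers the question of the introduction.

**Corollary 1 (Sharp Lieb inequality on graphs).** *For the Gaussian window, every graph, and $2\le p<\infty$,*
$$\sum_{i=1}^N m_i^{2-p}\int_{\mathbb R}|\mathcal Af(i,\omega)|^p\,d\omega\ \le\ \sqrt{\frac2p}\ \|f\|_2^p .\tag{4}$$
*In particular, with $m=\max_im_i$,*
$$\|\mathcal Af\|_p^p\le\sqrt{\frac2p}\ m^{p-2}\|f\|_2^p .\tag{5}$$
*Both inequalities are reversed for $1\le p\le2$. The constant is best possible for every $p$ and $\sigma$.*

Optimality is shown in Section 3.4.

We next give the entropic form, with a remainder term. For $\|f\|_2=1$, the function $|\mathcal Af|^2$ is a probability density. Denote its vertex marginal by $\pi_i$ and its frequency marginal by $v(\omega)$, and set
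$$H(\mathcal Af)=-\sum_i\int|\mathcal Af|^2\ln|\mathcal Af|^2\,d\omega,\qquad \Delta=-\int v\ln v\,d\omega-\tfrac12\ln(2\pi e\sigma^2).$$
The quantity $\Delta\ge0$ measures the spectral spread of $f$ at resolution $\sigma$. It vanishes exactly when $f$ is an eigenvector.

**Theorem 2 (Wehrl entropy on graphs).** *For the Gaussian window, every graph, and every unit-norm signal,*
$$H(\mathcal Af)+2\sum_i\pi_i\ln m_i\ \ge\ \Delta+\tfrac12e^{-2\Delta}\ \ge\ \tfrac12 .\tag{6}$$
*The constant $\frac12$ is best possible.*

The corresponding constant is $1$ on the line [6], while interpolation gives $0$. The middle term shows that a signal can approach the bound $\frac12$ only if it is nearly an eigenvector at the resolution of the window. The proof is in Section 6.4.

### 3.3 Finite filter banks

Let $\hat g$ be the Gaussian window, and fix a spacing $b>0$ and a margin $R>0$. Let $\mathcal K$ be the set of integers $k$ such that $kb$ is within distance $R+b$ of $[\lambda_{\min},\lambda_{\max}]$. Consider the finite graph Gabor frame
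$$\phi_{i,k}=\sqrt b\,g_{i,kb}\quad(k\in\mathcal K),\qquad n_i=\max_{k\in\mathcal K}\|\phi_{i,k}\|_2 .$$

**Theorem 3.** *Let $\varepsilon=b^2/(16\sigma^2)$. For every graph and every unit-norm signal,*
$$\sum_{i,k}n_i^{2-p}|\langle f,\phi_{i,k}\rangle|^p\ \le\ e^{2(p-1)\varepsilon}\sqrt{2/p}\qquad(2<p<\infty),$$
$$\sum_{i,k}n_i^{2-p}|\langle f,\phi_{i,k}\rangle|^p\ \ge\ \big(e^{-2\varepsilon}-e^{-pR^2/(4\sigma^2)}\big)\sqrt{2/p}\qquad(1\le p<2).$$

For example, take $b=\sigma/2$ and $R=5\sigma$. The frame bounds are then within $10^{-6}$ of $1$, so [1] bounds the $\ell^1$-norm of the coefficients from below by essentially $1/\max_in_i$. Theorem 3 raises this to $1.36/\max_in_i$ on every graph. The proof is in Section 6.5.

### 3.4 Illustrative examples and sharpness

**Example 1 (Modified path graph).** Let $f=\delta_1$ and let the weight $W_{12}$ tend to zero. Then $\mathcal L\delta_1\to0$. Hence $\hat g(\omega-\mathcal L)\delta_1\to\hat g(\omega)\delta_1$ and $\beta_1\to1$, while the other $\beta_i$ remain in $[N^{-1/2},1]$. By dominated convergence, (3)–(6) become equalities in the limit. This proves that their constants are optimal.

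The constants do not improve if we restrict attention to graphs with minimal coherence.

**Example 2 (Weighted hypercube).** On $\{0,1\}^n$, give the edges in direction $l\in\{0,\dots,n-1\}$ the weight $2^lw$. For $k=\sum_lk_l2^l$ with $k_l\in\{0,1\}$, the Walsh function
$$u_k(x)=N^{-1/2}(-1)^{\sum_l k_lx_l}$$
is an eigenvector with eigenvalue $\lambda_k=2wk$. Therefore
$$\beta_i^2=\frac1N\sup_c\sum_{k=0}^{N-1}\hat h(c-2wk)^2\longrightarrow\frac1N\qquad(w\to\infty),$$
and every $u_k$ is extremal in the limit. If $d<\infty$, equality holds in (3) as soon as $w\ge d$.

In both examples the signal occupies an isolated spectral line. One might expect Lieb's constant $2/p$ to return when the eigenvectors are flat and the spectrum is dense and wide. For large $p$, it does not.

**Example 3 (Dense spectrum).** Take the Gaussian window with $\sigma=1$, so that $\gamma=\hat g^2$ is the standard normal density. Fix $p>2$. Choose powers of two $R$ and $S$ with
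$$\sqrt{2\ln p}\le R\le2\sqrt{2\ln p},\qquad S\ge2R .$$
In Example 2, let $2w=2^{-j}$ and $N=2^jS$. As $j\to\infty$, the eigenvalues fill $[0,S]$ evenly, and $m_i^2\le(1+2^{-j})/S$. Put
$$f=2^{-j/2}\sum_{\lambda_k<2R}\hat g(R-\lambda_k)\,u_k,\qquad \eta=\int_{-R}^R\gamma\ \ge\ 1-\frac1p .$$
Then $\|f\|_2^2\to\eta$. There are $S/(2R)$ vertices at which all the $u_k$ in this sum are positive. At each of them,
$$\mathcal Af(i,R+t)\to S^{-1/2}e^{-t^2/4}\int_{-R}^R\gamma(x)e^{tx/2}\,dx\ \ge\ S^{-1/2}\eta\,e^{-t^2/4}.$$
By Fatou's lemma, the left-hand side of (4), divided by $\|f\|_2^p$, has lower limit at least
$$\frac{\eta^{p/2}}R\sqrt{\frac\pi p}\ \ge\ \frac{0.3}{\sqrt{p\ln p}} .$$
Thus the order $p^{-1/2}$ is correct up to a logarithmic factor on these graphs too, however large $S$ is.

## 4 Limitations of the analogy with the real line

### 4.1 Failure of the Faber–Krahn inequality

For unit-norm $f$, Corollary 1 and Theorem 2 give
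$$\sum_im_i^2\int\Phi\!\left(\frac{|\mathcal Af(i,\omega)|^2}{m_i^2}\right)d\omega\ \le\ \int_{\mathbb R}\Phi\big(e^{-\pi x^2}\big)\,dx\tag{7}$$
when $\Phi(t)$ is $t^q$ with $q\ge1$, $-t^q$ with $\frac12\le q\le1$, or $t\ln t$. On the line, the analogous inequality, with an integral over $\mathbb R^2$ on the right, holds for every convex $\Phi$ with $\Phi(0)=0$ [12]. Equivalently, there is a sharp bound on the energy that a set of given measure can capture [13]. The corresponding statements on graphs are false.

**Proposition 1.** *Let $\sigma=1$. For all sufficiently large $r$, there are a two-vertex graph, a unit-norm signal, and intervals $\Omega_1,\Omega_2$ such that*
$$\sum_im_i^2|\Omega_i|\le2r\gamma(0)\qquad\text{and}\qquad\sum_i\int_{\Omega_i}|\mathcal Af(i,\omega)|^2d\omega>\int_{-r}^r\gamma .$$
*Consequently, (7) fails for the convex function $\Phi(t)=(t-e^{-r^2/2})_+$.*

*Proof.* Let $c=\sqrt r$ and give the edge the weight $c/2$. The eigenvalues are $0$ and $c$, with eigenvectors $u_0=(1,1)/\sqrt2$ and $u_1=(1,-1)/\sqrt2$. Set
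$$\alpha=e^{c^2/4-cr/2},\qquad f=\frac{u_0+\alpha u_1}{\sqrt{1+\alpha^2}},\qquad\Omega_1=\Big[-r,\ r+\frac1r\Big],\qquad\Omega_2=\Big[-r,\ r-\frac2r\Big].$$
One of $|\omega|$ and $|\omega-c|$ is at least $c/2$, so $m_i^2\le\frac12\gamma(0)(1+e^{-r/8})$. Since $|\Omega_1|+|\Omega_2|=4r-1/r$, the first inequality holds for large $r$.

With the plus sign at vertex 1 and the minus sign at vertex 2,
$$|\mathcal Af(i,\omega)|^2=\frac{\gamma(\omega)\big(1\pm e^{c(\omega-r)/2}\big)^2}{2(1+\alpha^2)} .$$
We compute the energy outside the intervals in units of $\gamma(r)/r$, substituting $\omega=\pm(r+t/r)$ and using dominated convergence as $r\to\infty$. Each left tail tends to $\frac12$. The right tail tends to $2\int_1^\infty e^{-t}dt=2/e$ at vertex 1 and to $0$ at vertex 2. The total tends to $1+2/e$, whereas $\int_{|\omega|>r}\gamma$ tends to $2$ in the same units. This proves the second inequality.

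Finally, let $\tau=e^{-r^2/2}$. Since $t\le(t-\tau)_++\tau$, inequality (7) would bound the captured energy by $\int_{-r}^r(\gamma-\tau\gamma(0))+2r\tau\gamma(0)=\int_{-r}^r\gamma$, a contradiction. ∎

### 4.2 The probe cannot always be replaced by the window

For a non-Gaussian window, the probe may be wider than the window, so Theorem 1 need not improve (2) on every graph. Some widening is necessary.

Take the admissible window $\hat g(x)=(1-|x|)_+$, the two-vertex graph with eigenvalues $0$ and $c$, and $f=\delta_1$. Then $\mathcal Af(1,\omega)=\frac12(\hat g(\omega)+\hat g(\omega-c))$. This differs from $\hat g(\omega-c/2)$ by $O(c)$, and only on a set of measure $O(c)$. Hence, as $c\to0$,
$$\int|\mathcal Af(1,\omega)|^pd\omega=\|\hat g\|_p^p+O(c^2),\qquad\text{while}\qquad\max_\omega\|g_{1,\omega}\|_2^2=1-c+\tfrac12c^2 .$$
For $p>2$ and small $c$, inequality (3) would therefore fail if $\beta_i$ were defined with $\hat g$ in place of $\hat h$.

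## 5 Conclusion

Lieb's constant $2/p$ is the product of two Gaussian integrals, one in time and one in frequency. On an arbitrary graph, the frequency factor $\sqrt{2/p}$ survives in full, and no part of the other factor can be guaranteed, even under minimal coherence. We have not treated the range $0<p<1$. We also leave open the best constant for general windows in terms of their own atom norms.

## 6 Appendix

Throughout, $p\in[1,\infty)\setminus\{2\}$ and $s=2/p$. The symbol $\lessgtr$ means $\le$ when $p>2$ and $\ge$ when $p<2$.

### 6.1 A weighted Hausdorff–Young inequality

The following estimate is of a standard interpolation type [25], and its logarithmic form is a variant of those in [17, 18]. We give a short proof by operator monotonicity.

**Lemma 1.** *Let $P$ be a positive definite matrix, and let $\beta_i$ be any numbers with $\|P\delta_i\|_2\le\beta_i$. For all $\psi\in\mathbb C^N$,*
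$$\Big(\sum_i\beta_i^{2-p}|\psi(i)|^p\Big)^{s}\ \lessgtr\ \langle P^{2(s-1)}\psi,\psi\rangle .\tag{8}$$
*If $\|\psi\|_2=1$, then also*
$$-\sum_i|\psi(i)|^2\ln\frac{|\psi(i)|^2}{\beta_i^2}\ \ge\ \langle(\ln P^2)\psi,\psi\rangle .\tag{9}$$

*Proof.* By continuity and homogeneity, assume that $\psi$ has no zero entry and that the sum in (8) equals $1$. Let $Q$ be diagonal with entries $q_i=(|\psi(i)|/\beta_i)^p$. Then
$$\operatorname{tr}(Q^{1/2}P^2Q^{1/2})=\sum_iq_i\|P\delta_i\|_2^2\le\sum_iq_i\beta_i^2=1 .$$
Hence $Q^{1/2}P^2Q^{1/2}\preceq \mathrm{Id}$, that is, $P^2\preceq Q^{-1}$. By the Löwner–Heinz theorem [23, Chapter V], the map $X\mapsto X^{s-1}$ preserves the order of positive definite matrices if $1<s\le2$ and reverses it if $0<s<1$. Since $\langle Q^{1-s}\psi,\psi\rangle=\sum_i\beta_i^{2-p}|\psi(i)|^p=1$, this gives (8).

For (9), make the same construction with $p=2$ and use that the logarithm preserves order. ∎

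### 6.2 A transport inequality in the spectral variable

Let $\hat g$ be admissible. Let $\Lambda\subset\mathbb R$ be finite, with weights $\rho_\lambda>0$ that sum to $1$. Define
$$F(\omega,c)=\sum_{\lambda\in\Lambda}\rho_\lambda\,\hat g(\omega-\lambda)^2\,\hat h(c-\lambda)^{2(s-1)} .\tag{10}$$
Here a negative power of $0$ is $+\infty$, and any term with $\hat g(\omega-\lambda)=0$ is zero.

**Lemma 2.** *Let $U\ge0$ be continuous and integrable, with $\{U>0\}=\Lambda+J$. Suppose that $U(\omega)^s\lessgtr F(\omega,c)$ for all $\omega,c\in\mathbb R$. Then*
$$\int U\ \lessgtr\ \|\hat g\|_p^p ,$$
*and equality is possible only if $\Lambda$ is a single point.*

*Proof.* **Step 1: a pointwise inequality.** For $x\in\mathbb R$, $\tau\in J$, and $y=sx+(1-s)\tau$, we claim that
$$\hat g(x)^2\,\hat h(x-\tau)^{2(s-1)}\,\hat g(\tau)^{p(1-s)}\ \lessgtr\ \hat g(y)^p .\tag{11}$$
Suppose first that $x\in J$. Then $|x-\tau|<d$, so $\hat h(x-\tau)=e^{-a(x-\tau)^2}$. Write $\varphi(x)=e^{ax^2}\hat g(x)$. Taking $p$-th roots and using
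$$sx^2+(1-s)\tau^2-s(1-s)(x-\tau)^2=y^2$$
reduces (11) to $\varphi(x)^s\varphi(\tau)^{1-s}\lessgtr\varphi(y)$. For $s<1$, this is the log-concavity of $\varphi$. For $s>1$, it is log-concavity applied to $x=\frac1sy+(1-\frac1s)\tau$.

If $x\notin J$, the left-hand side of (11) is zero, which settles the case $s<1$. When $s>1$, the point $x$ lies between $\tau$ and $y$, so $y\notin J$ and both sides vanish.

**Step 2: choice of the translate.** Let $M=\int U/\|\hat g\|_p^p$, and let the open interval $I$ be the convex hull of $\Lambda+J$. Define $T:I\to J$ by
$$\int_{-\infty}^\omega U=M\int_{-\infty}^{T(\omega)}\hat g^p .$$
The map $T$ is $C^1$, nondecreasing, and onto, and $U=M\hat g(T)^pT'$. Put
$$y_\lambda(\omega)=s(\omega-\lambda)+(1-s)T(\omega).$$

At a point where $U(\omega)>0$, apply the hypothesis with $c=\omega-T(\omega)$ and multiply by $(\hat g(T)^pT')^{1-s}$. Then use (11) with $x=\omega-\lambda$ and $\tau=T(\omega)$, followed by Bernoulli's inequality $t^{1-s}\lessgtr s+(1-s)t$. We obtain
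$$\begin{aligned}
M^s\hat g(T)^pT'&\ \lessgtr\ F(\omega,\omega-T)\,\big(\hat g(T)^pT'\big)^{1-s}\\
&\ \lessgtr\ \sum_\lambda\rho_\lambda\,\hat g(y_\lambda)^p\,(T')^{1-s}\ \lessgtr\ \sum_\lambda\rho_\lambda\,\hat g(y_\lambda)^p\,y_\lambda' .
\end{aligned}\tag{12}$$
The inequality between the two ends of (12) also holds at points of $I$ where $U=0$. There $T'=0$, so the left end vanishes and the right end is nonnegative. If $s>1$, the right end is zero by the last case of Step 1.

Integrating over $[\omega_1,\omega_2]\subset I$ gives
$$M^s\int_{T(\omega_1)}^{T(\omega_2)}\hat g^p\ \lessgtr\ \sum_\lambda\rho_\lambda\int_{y_\lambda(\omega_1)}^{y_\lambda(\omega_2)}\hat g^p .\tag{13}$$

**Step 3: the endpoints.** As $[\omega_1,\omega_2]$ exhausts $I$, the left-hand side of (13) tends to $M^s\|\hat g\|_p^p$. The right-hand side is at most $\|\hat g\|_p^p$, so $M\le1$ when $s<1$.

For $s>1$, we show that the right-hand side tends to $\|\hat g\|_p^p$. It suffices to check that each $y_\lambda$ has a limit at least $j_+=\sup J$ at the upper end of $I$, since the lower end is symmetric. If $j_+<\infty$, that limit is $j_++s(\max\Lambda-\lambda)\ge j_+$.

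Suppose that $j_+=\infty$, and write $G(x)=\int_x^\infty\hat g^p$. The hypothesis with $c=\lambda$ gives $U(\omega)\ge\rho_\lambda^{1/s}\hat g(\omega-\lambda)^p$, and so
$$M\,G(T(\omega))\ge\rho_\lambda^{1/s}\,G(\omega-\lambda).$$
Because $\hat g$ is log-concave and integrable, there is $\kappa>0$ such that $\hat g(x+t)\le e^{-\kappa t}\hat g(x)$ for all large $x$ and all $t\ge0$. Thus $G(x+t)\le e^{-p\kappa t}G(x)$, and $T(\omega)-(\omega-\lambda)$ is bounded above as $\omega\to\infty$. Therefore
$$y_\lambda(\omega)=(\omega-\lambda)-(s-1)\big(T(\omega)-(\omega-\lambda)\big)\to\infty .$$
This proves $M\ge1$ when $s>1$.

**Step 4: equality.** Suppose that $M=1$. The difference between the two ends of (12) is continuous on $I$ and has one sign. By Step 3 its integral is zero, so it vanishes identically. Every step of (12) is then an equality wherever $U>0$, and all its terms are positive there. Equality in Bernoulli's inequality forces $T'=1$ at these points.

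Since $T'$ is continuous and vanishes where $U=0$, we have $T'=1$ throughout $I$. Hence $T(\omega)=\omega-c$ for a constant $c$, and $I=c+J$. Equality in the first step of (12) now reads
$$\hat g(\omega-c)^2=\sum_\lambda\rho_\lambda\,\hat h(c-\lambda)^{2(s-1)}\,\hat g(\omega-\lambda)^2 .$$
This also holds outside $I$, where both sides vanish. Since $\lambda+J\subset c+J$, we have $|c-\lambda|<d$, so the coefficients are finite and positive. Distinct translates of a nonzero integrable function are linearly independent, as one sees by taking Fourier transforms. Thus $\Lambda=\{c\}$. ∎

### 6.3 Proof of Theorem 1

Let $\|f\|_2=1$. Set $\rho_\lambda=\|E_\lambda f\|_2^2$, $\Lambda=\{\lambda:\rho_\lambda>0\}$, and
$$U(\omega)=\sum_i\beta_i^{2-p}|\mathcal Af(i,\omega)|^p .$$
This function is continuous and integrable, and it is positive exactly on $\Lambda+J$.

Fix $\omega$ and $c$. Apply (8) to $\psi=\hat g(\omega-\mathcal L)f$, with $P=\hat h(c-\mathcal L)+t\,\mathrm{Id}$ and the bounds $\beta_i+t$. Letting $t\downarrow0$ gives
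$$U(\omega)^s\lessgtr F(\omega,c).\tag{14}$$
Lemma 2 yields (3) and its reverse, and shows that equality requires $f$ to be an eigenvector.

If $\mathcal Lf=\lambda f$, then $\mathcal Af(i,\omega)=f(i)\hat g(\omega-\lambda)$, so
$$\int U=\|\hat g\|_p^p\sum_{i:\,f(i)\neq0}|f(i)|^2\Big(\frac{|f(i)|}{\beta_i}\Big)^{p-2}.$$
Moreover, $|f(i)|=|\langle f,\hat h(\lambda-\mathcal L)\delta_i\rangle|\le\beta_i$. Equality therefore holds exactly when $|f(i)|=\beta_i$ on the support of $f$. ∎

### 6.4 Proof of Theorem 2

By rescaling $\mathcal L$, assume $\sigma=1$. Let $X$ take the value $\lambda$ with probability $\rho_\lambda$, let $Z$ be an independent standard normal variable, and put $Y=X+Z$. Then $Y$ has density $v$, and $\Delta$ is the mutual information of $X$ and $Y$.

The spectral distribution of the unit vector $\psi=v(\omega)^{-1/2}\hat g(\omega-\mathcal L)f$ is the law of $X$ given $Y=\omega$. Apply (9) to $\psi$ with $P=\hat g(c-\mathcal L)$, the bounds $m_i$, and $c=\mathbb E[X\mid Y=\omega]$. This gives
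$$-\sum_i|\psi(i)|^2\ln\frac{|\psi(i)|^2}{m_i^2}\ge-\tfrac12\ln2\pi-\tfrac12\operatorname{Var}(X\mid Y=\omega).$$
Multiplying by $v(\omega)$ and integrating, we find
$$H(\mathcal Af)+2\sum_i\pi_i\ln m_i\ \ge\ \Delta+\tfrac12\big(1-\mathbb E\operatorname{Var}(X\mid Y)\big).$$
Now $\operatorname{Var}(X\mid Y)=\operatorname{Var}(Z\mid Y)$ and $\mathbb E[Z\mid Y=\omega]=-v'(\omega)/v(\omega)$. The last bracket is therefore the Fisher information $\int(v')^2/v$. Stam's inequality [24] states that
$$\int\frac{(v')^2}{v}\ \ge\ 2\pi e\,\exp\Big(2\int v\ln v\Big),$$
and the right-hand side equals $e^{-2\Delta}$. This proves the first inequality in (6). The second follows from $e^{-2\Delta}\ge1-2\Delta$. ∎

### 6.5 Proof of Theorem 3

Assume $\sigma=1$ and keep the notation of Section 6.3. Define
$$V(\omega)=\inf_cF(\omega,c)^{1/s}\quad(p>2),\qquad V(\omega)=\sup_cF(\omega,c)^{1/s}\quad(p<2).$$
By (14), $U\lessgtr V$. If $p>2$, then $0<U\le V\le F(\cdot,0)^{1/s}$. If $p<2$, then $0<V\le v^{p/2}$, because $\hat h\le1$. In both cases $V$ is positive and has an integrable majorant.

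The function
$$e^{\omega^2/2}F(\omega,c)=\gamma(0)\sum_\lambda\rho_\lambda\exp\Big(\omega\lambda-\tfrac12\lambda^2+\tfrac12(1-s)(c-\lambda)^2\Big)$$
is log-convex in $\omega$, and jointly log-convex in $(\omega,c)$ when $s<1$. Suprema of convex functions are convex, as are partial infima of jointly convex functions. Hence $\ln V(\omega)+p\omega^2/4$ is convex. In particular $V$ is continuous, and Lemma 2 gives $\int V\lessgtr\|\hat g\|_p^p$.

On an interval of length $b$ with midpoint $\omega_0$, the function $V(\omega)e^{p(\omega-\omega_0)^2/4}$ is convex and lies between $V$ and $e^{p\varepsilon}V$. The mean of a convex function over an interval lies between its midpoint value and the average of its endpoint values. Applying this first to intervals centered at the grid points, and then to intervals between grid points, gives
$$e^{-p\varepsilon}\int V\ \le\ b\sum_{k\in\mathbb Z}V(kb)\ \le\ e^{p\varepsilon}\int V .$$
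For $p<2$, the bound $V\le v^{p/2}$ also gives
$$b\sum_{k\notin\mathcal K}V(kb)\le2\int_R^\infty\hat g^p\le e^{-pR^2/4}\|\hat g\|_p^p .$$
Since $m_i=\hat g(0)\beta_i$, it follows that
$$\sum_{i}\sum_{k\in\mathcal K}(\sqrt b\,m_i)^{2-p}|\langle f,\phi_{i,k}\rangle|^p=\hat g(0)^{2-p}\,b\sum_{k\in\mathcal K}U(kb)\tag{15}$$
is at most $e^{p\varepsilon}\sqrt{2/p}$ for $p>2$, and at least $(e^{-p\varepsilon}-e^{-pR^2/4})\sqrt{2/p}$ for $p<2$.

It remains to compare $m_i$ with $n_i$. The maximum defining $m_i$ is attained in $[\lambda_{\min},\lambda_{\max}]$, hence between two consecutive grid points with indices in $\mathcal K$. If $\omega_0$ is their midpoint, the function $\|g_{i,\omega}\|_2^2\,e^{(\omega-\omega_0)^2/2}$ is convex, so its maximum between them occurs at one of them. Therefore
$$e^{-\varepsilon}\sqrt b\,m_i\le n_i\le\sqrt b\,m_i .$$
Replacing $\sqrt b\,m_i$ by $n_i$ in (15) costs at most a factor $e^{|p-2|\varepsilon}$, which proves both inequalities. ∎
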